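# Spurious Phases and Non-local Fixed Point Actions in Inexact Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point of the Langevin or Hybrid algorithm is usually written as $e^{-(S+\Delta S)}$, with $\Delta S$ regarded as a small local shift in the action. We construct examples in which this picture fails although both the interaction and the step size are arbitrarily small. For any symmetric splitting integrator, of any order and with any fixed number of steps per trajectory, and for every sufficiently small step size, we give a nearest-neighbour action for angles on the square lattice that has a unique Gibbs measure, but for which the algorithm has two fixed points with magnetizations close to $+1$ and $-1$. The action depends on the step size, but its shortest wavelength is an arbitrarily large multiple of it. For actions of the same kind on long thin periodic lattices of volume $V$, altering one bond can change $\Delta S$ by order $V/(\ln V)^2$. This is optimal up to the logarithms, and shows that $\Delta S$ is not in general a local functional of $S$.

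## I. Introduction

The Langevin [1] and Hybrid [2] algorithms alternate a momentum heatbath with an approximate integration of Hamilton's equations. Unless a Metropolis test is added [3], they generate a distribution $e^{-(S+\Delta S)}$ instead of $e^{-S}$. The leading term in $\Delta S$ is local, so step size errors are commonly thought of as a small change in the couplings.

Clark and Kennedy [4] gave a general method for expanding $\Delta S$ in the step size $\delta\tau$. They argued that $\Delta S$ is extensive order by order, and stressed that the series is only asymptotic. For the Langevin algorithm they found $\Delta S\sim\Delta S_2\,\delta\tau^2+\Delta S_4\,\delta\tau^4+\cdots$, with

$$\Delta S_2=\tfrac18\bigl(2S''-S'^2\bigr),\qquad \Delta S_4'=\tfrac1{48}\bigl(S'''S'^2+2S''S'''-2S^{(4)}S'+S^{(5)}\bigr).\tag{1}$$

More recently the errors in local observables have been bounded with little or no dependence on the volume, under convexity or log-Sobolev hypotheses [5,6]. The bounds of Lacker and Zhou [6], for example, require $\delta\tau^2$ to be small compared with the inverse *square* of the largest curvature of $S$. In the other direction, rapidly growing forces can make the Langevin chain transient [7], and oscillatory actions adapted to the step size have been used to bound the bias of particular integrators from below [8].

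We ask whether $\Delta S$ must be small and local when the interaction is weak and the step size resolves all of its structure. We show that it need be neither. For every fixed splitting integrator with a fixed number of steps per trajectory (subject to a condition that all symmetric ones satisfy), and every sufficiently small step size, we construct a weak action for which the algorithm has two phases that do not exist in the model. On thin periodic lattices, a change in one bond of such an action can have an almost extensive effect on $\Delta S$. Our actions depend on the step size, so there is no conflict with the expansion for a fixed action on a fixed lattice. We know of no earlier example of either effect.

The starting point is visible in (1). The last three terms of $\Delta S_4'$ are total derivatives, but the first is not: for $S=\sin q+\sin2q$ the mean of $S'''S'^2$ is $-3$. The equation then has no periodic solution, which signals a current around the circle. The step size acts as a ratchet. If neighbouring spins control the sign of the ratchet, it can execute an irreversible cellular automaton.

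That discretization spoils detailed balance is well known [9,10]. The stability of irreversible automata is due to Toom [11], and Bennett and Grinstein [12] emphasized that their phases coexist without fine tuning. Such automata have been realized by periodic driving [13] and by baths at two temperatures [14]; here the integration error is the only drive. Our contour argument is Toom's, in a form adapted from the cycles of Swart, Szabó and Toninelli [15].

In §II we define the algorithms and the class of actions. We construct the action and compute the drift in §III, and reduce the dynamics to an automaton in §IV. The two theorems are stated and proved in §V. The appendices contain the proofs of two lemmas.

## II. Hybrid Algorithms

The fields are angles $q_x\in\mathbb R/2\pi\mathbb Z$ on $\mathbb Z^2$ or a periodic quotient of it, and $|q|\in[0,\pi]$ denotes the distance from $0$. A trajectory of length $\tau$ starts with independent unit Gaussian momenta $p_x$. A splitting integrator applies $J$ kicks, the $j$th having weight $b_j\tau$ and occurring after a total drift time $t_j\tau$. The positions at the kicks and at the end of the trajectory are

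$$q^{(j)}=q+\tau t_jp-\tau^2\sum_{l<j}b_l(t_j-t_l)\nabla S(q^{(l)}),\qquad q'=q+\tau p-\tau^2\sum_jw_j\nabla S(q^{(j)}),\tag{2}$$

where $w_j=b_j(1-t_j)$. We call the real numbers $t_j,b_j$ a *scheme*, and assume only that $w=\sum_jw_j\ne0$. Every consistent symmetric scheme has $w=\frac12$. This includes the Langevin algorithm and any number of steps of the leapfrog, Campostrini or Yoshida integrators considered in [4]. The scheme is fixed throughout, so $\tau$ is a fixed multiple of $\delta\tau$. A *fixed point* is a stationary probability measure of the Markov chain $q\mapsto q'$.

**Definition.** Let $0<\eta\le\frac18$. An action is *$\eta$-small* at trajectory length $\tau$ if it is a sum of one term $u(q_x,q_y)$ for each nearest-neighbour bond, where each $u$ is a real trigonometric polynomial with $\max|u|\le\eta$ and degree at most $\eta/\tau$ in each variable.

By Bernstein's inequality, all partial derivatives of such a term satisfy $\tau^r|\partial^ru|\le\eta^{r+1}$. In particular, the leading shift in (1) is $O(\eta^3)$ per site.

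These actions describe high temperature systems. Simon's form of Dobrushin's theorem [16] states that a finite-range interaction $\Phi$ has a unique Gibbs measure if

$$\sup_x\sum_{A\ni x}(|A|-1)\max|\Phi_A|<1.$$

For an $\eta$-small action the sum is at most $4\eta$, and adding one-site terms does not change it. Without such terms, the density of each spin is within a factor $e^{8\eta}$ of uniform.

## III. Drift due to the Step Size

### A. One Variable

Consider (2) with $\tau=1$ for a single real variable $X$ subject to a force $\alpha f(X)$. Its displacement is

$$D(X,p;\alpha)=p+\alpha\sum_jw_jf(X_j),\qquad X_j=X+t_jp+\alpha\sum_{l<j}b_l(t_j-t_l)f(X_l).\tag{3}$$

The following lemma, proved in Appendix A, says that every scheme turns some periodic force of zero mean into a steady drift.

**Lemma 1.** *There are an integer $M\ge3$, a number $\kappa_1>0$ and a choice of sign with the following property. For $0<\kappa\le\kappa_1$ let*

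$$f(X)=\pm2\bigl[\cos\kappa X+\cos M\kappa X+\cos(M+1)\kappa X\bigr].$$

*Then there are $T>0$ and real trigonometric polynomials $\chi_1,\chi_2,\chi_3$ in $\kappa X$ such that $\chi(X;\alpha)=\sum_{r=1}^3\alpha^r\chi_r(X)$ satisfies*

$$\bigl\langle D+\chi(X+D;\alpha)-\chi(X;\alpha)\bigr\rangle_p=T\alpha^3+O(\alpha^4).\tag{4}$$

*The number $T$ and the coefficients of the $\chi_r$ are continuous in $\kappa$. The error is uniform in $X$, in $|\alpha|\le1$, and in $\kappa$ on compact subsets of $(0,\kappa_1]$.*

### B. The Action

Fix $\eta\in(0,\frac18]$ and $B\ge0$. We allow a *background action* $S_0$, which may be any sum of $C^1$ nearest-neighbour terms, one per bond, whose first derivatives are bounded by $B$.

Put $\kappa_0=\min\{\kappa_1,\eta/(2M+2)\}$. We shall choose small positive numbers $\lambda$, $\gamma$, $\theta$ and $\tau$, in that order. Set

$$\kappa=\tau\lfloor\kappa_0/\tau\rfloor\in[\kappa_0/2,\kappa_0],\qquad n=\lfloor\lambda^3/\tau\rfloor.$$

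Let $s$ be the primitive of $-f$ with zero mean. Then $s(q/\tau)$ is a trigonometric polynomial in $q$ of degree at most $\eta/2\tau$.

Let $F_n(q)=\sin^2(nq/2)/\bigl(n\sin^2(q/2)\bigr)$ be the Fejér kernel. We define two trigonometric polynomials of degree less than $n$ by convolution with $F_n/2\pi$:

- $\sigma$ is the convolution of the square wave $\operatorname{sgn}(\sin q)$;
- $g$ is the convolution of the function equal to $-1$ for $|q|<\pi-5\gamma$ and to $3$ elsewhere.

Thus $|\sigma|\le1$ and $-1\le g\le3$. Bernstein's inequality gives $|\sigma^{(r)}|\le n^r$ and $|g^{(r)}|\le3n^r$. Our action is

$$S=S_0+\sum_x\sum_{\mu=1}^2u(q_x,q_{x-e_\mu}),\qquad u(q,\tilde q)=\lambda\,\sigma(q)\,s(q/\tau)\,g(\tilde q).\tag{5}$$

For small $\lambda$ the action $S-S_0$ is $\eta$-small.

We call $x-e_1$ and $x-e_2$ the *parents* of $x$, and write

$$\beta_x=g(q_{x-e_1})+g(q_{x-e_2})\in[-2,6],\qquad\alpha_x=\lambda\sigma(q_x)\beta_x.$$

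We also allow a site to be *pinned up* or *pinned down*. This means replacing $g$ by $+1$ or $-1$, respectively, in the two bonds joining it to its parents, so that $\beta_x=\pm2$.

We need one property of $\sigma$. There is a $c>0$, depending only on the scheme and $\eta$, such that for $n$ large in terms of $\gamma$

$$T\sigma^4+\frac{\sigma'}{2n}\ge2c\quad\text{for }|q|\le\pi-\gamma,\qquad T\sigma^4-\frac{\sigma'}{2n}\ge2c\quad\text{for }|q|\ge\gamma.\tag{6}$$

To see this, note that $\pi\sigma'(q)=F_n(q)-F_n(q-\pi)$, and that the second term tends to zero uniformly on $|q|\le\pi-\gamma$. For $|q|\le\pi/n$ we have $F_n\ge4n/\pi^2$, so $\sigma'/n\ge4/\pi^3-o(1)$. For $\pi/n\le|q|\le\pi-\gamma$ we have $\sigma'/n\ge-o(1)$, and integration from $0$ gives $|\sigma|\ge4/\pi^2-o(1)$. Since $T$ is bounded below on $[\kappa_0/2,\kappa_0]$, the first inequality follows. The second follows from $\sigma(\pi-q)=\sigma(q)$.

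### C. Motion of a Spin

The periodic function $\psi(q)=\int_0^q\sigma$ tends uniformly to $|q|$ as $n\to\infty$. Hence the corrected variable

$$Y_x=\psi(q_x)+\tau\,\sigma(q_x)\,\chi(q_x/\tau;\alpha_x)$$

differs from $|q_x|$ by $o(1)$ as $\tau\to0$, uniformly over configurations. We use $\delta$ for the change in a quantity over one trajectory.

**Lemma 2.** *Suppose that $\lambda\le\frac16$, $\tau\le\kappa_0$ and $(1+B)\tau\le\lambda^4$. For every configuration, $|\delta Y_x|\le\tau(|p_x|+C)$ and*

$$\langle\delta Y_x\rangle_p=\tau\lambda^3\Bigl[T\sigma(q_x)^4\beta_x^3+\frac{\sigma'(q_x)}{2n}+O(\lambda)\Bigr].\tag{7}$$

*The constants depend only on the scheme and $\eta$.*

*Proof.* In the variables $X=q/\tau$, equation (2) becomes a trajectory of unit length with force $-\tau\,\partial S/\partial q_x$. Since $n\tau\le\lambda^3$, this force is $\alpha_xf(X_x)+O(\lambda^4)$. The error collects the background force and the terms in which $\sigma$ or $g$ is differentiated.

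All forces are $O(\lambda)$. Therefore $\delta X_y=p_y+O(\lambda)$ for every $y$, and $X_y$ has moved by $O(1+|p_y|)$ at every intermediate stage. Put $P=1+|p_x|+|p_{x-e_1}|+|p_{x-e_2}|$. During the trajectory $\sigma(q_x)$ changes by $O(\lambda^3P)$ and $\alpha_x$ changes by $O(\lambda^4P)$. As $f$ is Lipschitz, comparison with (3) by induction over the kicks gives

$$\delta X_x=D+O(\lambda^4P),\qquad D=D(X_x,p_x;\alpha_x).$$

With $\sigma$, $\sigma'$ and $\alpha_x$ evaluated at the start, Taylor's theorem gives

$$\tau^{-1}\delta\psi=\sigma\,\delta X_x+\tfrac12\tau\sigma'\,(\delta X_x)^2+O(\lambda^6P^3).$$

Moreover $\chi=O(\lambda)$, and its first derivatives in $X$ and $\alpha$ are bounded, so

$$\delta(\sigma\chi)=\sigma\bigl[\chi(X_x+D;\alpha_x)-\chi(X_x;\alpha_x)\bigr]+O(\lambda^4P).$$

We add these and average. Using (4), $\langle(\delta X_x)^2\rangle_p=1+O(\lambda)$ and $n\tau=\lambda^3(1+O(\lambda))$, we obtain (7). The bound on $|\delta Y_x|$ follows from $|\psi'|\le1$ and the boundedness of $\chi$. ∎

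Now fix $\lambda$ so small that the error term in (7) is at most $c$ in magnitude. The whole bracket is then bounded by a constant $C_1\ge c$ that is independent of $\gamma$. Put

$$\rho=\frac c{2C_1},\qquad m_1=\Bigl\lceil\frac9\rho\Bigr\rceil,\qquad\gamma=\frac\eta{m_1+4},\qquad m=m_1+\Bigl\lceil\frac\pi{\rho\gamma}\Bigr\rceil.$$

For small $\tau$ choose $v\in[C_1\lambda^3\tau,\,2C_1\lambda^3\tau]$ so that $\gamma/v$ is an integer. Equations (6) and (7) give

$$\begin{aligned}|\langle\delta Y_x\rangle_p|&\le v&&\text{always},\\ \langle\delta Y_x\rangle_p&\ge\rho v&&\text{if }\beta_x\ge1\text{ and }|q_x|\le\pi-\gamma,\\ \langle\delta Y_x\rangle_p&\le-\rho v&&\text{if }\beta_x\le-1\text{ and }|q_x|\ge\gamma.\end{aligned}\tag{8}$$

Each spin thus moves in the direction set by its parents, whatever its other neighbours do.

## IV. Reduction to a Cellular Automaton

### A. Faults

We measure Monte Carlo time $t$ in *epochs* of $\gamma/v$ trajectories. The *cell* $(x,j)$, for $j=0,1,\dots$, is the site $x$ during the times $[j,j+1]$. Its *window* is $[\max(j-m,0),\,j+1]$.

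Let $Z_x(t)$ be the martingale with increments $\delta Y_x-\langle\delta Y_x\rangle_p$. A cell is *faulty* if, at some time in its window, $Z_x$ differs by at least $\gamma/4$ from its value at the start of the window.

**Lemma 3.** *Let $\theta>0$. For all sufficiently small $\tau$, any $k$ distinct cells are all faulty with probability at most $\theta^k$. This holds uniformly in the lattice, the background action, the pinning and the initial configuration.*

*Proof.* Given the current configuration, an increment $\xi_x$ of $Z_x$ has mean zero and satisfies $|\xi_x|\le\tau(|p_x|+C)$. It is therefore sub-Gaussian: $\langle e^{h\xi_x}\rangle_p\le e^{Ch^2\tau^2}$ for all real $h$. It depends only on the momenta within distance $J+1$ of $x$.

From the $k$ cells select greedily $k'\ge k/C_2$, where $C_2$ depends only on $J$ and $m$, such that any two have sites more than $2J+2$ apart or epochs more than $m$ apart. In any trajectory, the increments belonging to the windows of different selected cells are then conditionally independent.

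For each selected cell $z$ let $Z^z$ be the change in $Z_x$ over its window, stopped when its magnitude first reaches $\gamma/4$. A window contains $O(1/\tau)$ trajectories. For any signs $\epsilon_z$, successive conditioning thus gives

$$\Bigl\langle\exp\Bigl(h\sum_z\epsilon_zZ^z\Bigr)\Bigr\rangle\le e^{k'C_3h^2\tau}.$$

Apply Markov's inequality with $h=\gamma/(8C_3\tau)$ and sum over the signs. The selected cells are all faulty with probability at most $\bigl(2e^{-\gamma^2/(64C_3\tau)}\bigr)^{k'}$, which is at most $\theta^k$ for small $\tau$. ∎

### B. The Rule

Write $r(t)=|q_x(t)|$, and take $\tau$ so small that $|Y_x-r|\le\gamma/8$ and $v\le\gamma/4$. If $t\le t'$ lie in the window of a cell at $x$ that is not faulty, then

$$|r(t')-r(t)|\le\gamma(t'-t)+\gamma,\tag{9}$$

$$r(t')\ge\min\{r(t)+\rho\gamma(t'-t),\ \pi-\gamma\}-\gamma\quad\text{if }\beta_x\ge1\text{ on }[t,t'),\tag{10}$$

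$$r(t')\le\max\{r(t)-\rho\gamma(t'-t),\ \gamma\}+\gamma\quad\text{if }\beta_x\le-1\text{ on }[t,t').\tag{11}$$

Indeed, the change in $r$ differs from the sum of the mean increments (8) by at most $3\gamma/4$. This gives (9), and it gives (10) if $r\le\pi-\gamma$ throughout $[t,t']$. Otherwise we sum from the last time at which $r>\pi-\gamma$. The first mean increment, if there is one, is at least $-v$, and the others are positive. The proof of (11) is the same.

Call a cell *high* if $r\ge\pi-4\gamma$ throughout its epoch, and *low* if $r\le\pi-6\gamma$ throughout. By Fejér's theorem, for small $\tau$ we have $g\ge\frac52$ on the first range and $g\le-\frac12$ on the second. At an unpinned site, therefore, $\beta_x\ge1$ when at least one parent is high, and $\beta_x\le-1$ when both are low.

The *predecessors* of $(x,j)$ are the cells $(x-e_\mu,j-d)$ with $1\le d\le\min(m,j)$. We call $\mu$ the direction and $d$ the lag.

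**Lemma 4.** *Let $z=(x,j)$ be a cell that is not faulty.*

1. *Start from $q\equiv\pi$. If $x$ is pinned up, or is unpinned and all predecessors of $z$ in some one direction are high, then $z$ is high.*
2. *Start from $q\equiv0$. If $x$ is unpinned and all predecessors with lag at most $m_1$ are low, then $z$ is low.*
3. *Start from $q\equiv0$. If $x$ is pinned down, or is unpinned and all predecessors with lag greater than $m_1$ are low, then $r\le\eta$ throughout the epoch. In particular $z$ is low.*

*Proof.* In each case, if the interval used below would begin before time $0$, we truncate it there and use the initial condition.

For the first statement, (10) on $[j-m,j]$ gives $r(j)\ge\pi-2\gamma$, because $\rho\gamma m\ge\pi$. By (9), $r$ moves by at most $2\gamma$ during the epoch.

For the second, (11) on $[j-m_1,j]$ gives $r(j)\le\pi-8\gamma$, because $\rho m_1\ge9$. Again we apply (9).

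For the third, put $j'=\max(j-m_1,0)$. Equation (11) on $[j-m,j']$ gives $r(j')\le2\gamma$, because $\rho\gamma(m-m_1)\ge\pi$. By (9), $r\le(m_1+4)\gamma=\eta$ up to time $j+1$. ∎

### C. Contours

Lemma 4 supplies two instances of the following property of a set of *bad* cells and a real function $\ell$ on cells.

**(T)** Every bad cell $z$ that is not faulty has bad predecessors $z^+$ and $z^-$ with $1\le\pm\bigl(\ell(z^\pm)-\ell(z)\bigr)\le G$.

On $\mathbb Z^2$ without pinning, they are as follows.

- *Up phase.* Start from $q\equiv\pi$, and let bad mean not high. Take $\ell=x_1-x_2$ and $G=1$. By the first part of Lemma 4 there is a bad predecessor in each direction.
- *Down phase.* Start from $q\equiv0$, and let bad mean not low. Take $\ell=2j-(2m_1+1)(x_1+x_2)$ and $G=2m$. Passing to a predecessor with lag $d$ changes $\ell$ by $2m_1+1-2d$, so the second and third parts supply $z^+$ and $z^-$ respectively.

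The next lemma is proved in Appendix B.

**Lemma 5.** *Assume (T), and let $z_1,\dots,z_h$ be bad cells with $\ell(z_i)-\ell(z_{i+1})\ge1$. There is a sequence of cells from $z_1$ to $z_h$, with $N$ steps and $k\ge1$ marked terms, such that:*

1. *the marked terms are distinct faulty cells;*
2. *each step joins a cell and one of its predecessors, or joins two predecessors of one cell, or goes from some $z_i$ to $z_{i+1}$;*
3. *every term is obtained from some $z_i$ by passing from $z$ to $z^\pm$ zero or more times;*
4. *$N\le(2G+1)(k-1)$ and $h\le2Gk$.*

For given $z_1,\dots,z_h$, each step has at most $(2m+1)^2$ possibilities. There are thus at most $K^k$ marked sequences with $k$ marks, where $K$ depends only on $m$. If $K\theta\le\frac12$, Lemma 3 gives in both phases

$$\Pr(z_1,\dots,z_h\text{ are all bad})\le\sum_{k\ge h/4m}(K\theta)^k\le2(K\theta)^{h/4m}.\tag{12}$$

## V. Equilibrium Distributions

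### A. Infinite Volume

**Theorem 1.** *Fix a scheme with $w\ne0$, and fix $\eta\in(0,\frac18]$ and $B\ge0$. For every sufficiently small $\tau$ there is a translation invariant $\eta$-small action $S_\tau$ on $\mathbb Z^2$ with the following property. For every background action $S_0$ with derivative bound $B$, the algorithm (2) for $S_0+S_\tau$ has two fixed points such that, for every $x$,*

$$\langle\cos q_x\rangle_\downarrow\ge1-\eta,\qquad\langle\cos q_x\rangle_\uparrow\le-(1-\eta).\tag{13}$$

*Proof.* Take the action (5) without pinning, choose $\theta$ small, and use (12) with $h=1$.

In the up phase, at every time, $|q_x|\ge\pi-4\gamma\ge\pi-\eta$ except with probability at most $\eta/4$. In the down phase, the third part of Lemma 4 shows that $|q_x|>\eta$ requires the current cell to be faulty or one of its at most $2m$ predecessors to be bad. This too has probability at most $\eta/4$. Since $\cos\eta\ge1-\eta/2$, the bounds (13) hold at all times for the two initial conditions.

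The configuration space is compact, and the Markov operator preserves continuous functions. The time averages of the distributions therefore have weak limit points, which are fixed points and satisfy (13). ∎

In particular we may take $S_0$ to be a magnetic field of any strength up to $B$. The model has a unique Gibbs measure for every such field, while the algorithm has two phases throughout the interval.

### B. Finite Volume

Consider the helical lattice

$$\Lambda=\mathbb Z^2/\langle(L,0),(W,-W)\rangle,\qquad L\ge3,\quad W\ge2.$$

It has $L$ layers, labelled by $x_1+x_2\bmod L$, each containing $W$ sites, so $V=LW$. We take $S_0=0$, and let each bond term be either $u$ or one of its two pinned versions. Write $\operatorname{osc}=\max-\min$, which ignores the normalization constant in $\Delta S$.

We first check that $\Delta S$ is well defined. In the variables $X$, the forces and the operator norm of the Hessian of $S$ are $O(\lambda)$, uniformly in $\Lambda$ and $\gamma$. We may suppose that $\lambda$ was chosen so small that $|\delta X_x-p_x|\le1$ and the derivative of $p\mapsto\delta X$ is within $\frac12$ of the identity. This map is then a diffeomorphism of $\mathbb R^V$, with Jacobian between $2^{-V}$ and $2^V$.

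Summing over the lifts of $q'$, we find that the transition density is continuous and lies between $e^{-CV}$ and $e^{CV}$, where $C$ depends on $\tau$ but not on $\Lambda$. By Doeblin's theorem the chain converges in total variation to a unique fixed point $e^{-(S+\Delta S)}$, whose density obeys the same bounds. Thus at fixed $\tau$

$$\operatorname{osc}\Delta S=O(V).\tag{14}$$

**Theorem 2.** *Fix a scheme with $w\ne0$ and $\eta\in(0,\frac18]$, and let $\tau$ be sufficiently small. For all $W\ge2$ and $3\le L\le e^W$ there are $\eta$-small actions $S^\uparrow$ and $S^\downarrow$ on $\Lambda$, differing on only $2W$ bonds, whose unique fixed points satisfy (13) at every site, and for which*

$$\operatorname{osc}(\Delta S^\uparrow-\Delta S^\downarrow)\ge L-W-1.\tag{15}$$

*There are also two $\eta$-small actions $S$ and $\tilde S$ on $\Lambda$, differing on a single bond, for which*

$$\operatorname{osc}(\Delta S-\Delta\tilde S)\ge\frac{L-W-1}{2W}.\tag{16}$$

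*For $L=\lfloor e^W\rfloor$ and $W\to\infty$, the right side of (16) is asymptotic to $V/\bigl(2(\ln V)^2\bigr)$.*

*Proof.* Pin layer $0$ up in $S^\uparrow$ and down in $S^\downarrow$. Start from $q\equiv\pi$ and $q\equiv0$ respectively, and represent the layers by $0\le x_1+x_2<L$. By Lemma 4, a bad cell in layer $0$ is faulty. Passing to $z^\pm$ therefore never takes us out of this range of layers.

Let $E$ be the event that $|q_x|>\pi-6\gamma$ for at least half of the sites $x=(i,0)$, $0\le i<L$.

*Down phase.* Here $\ell$ is single valued on the cells of $\Lambda$, so (12) holds, and (13) follows as before. Along the row, at a fixed epoch, $\ell$ decreases by $2m_1+1$ per site. Summing (12) over subsets of the row gives, for small $\theta$,

$$\Pr\nolimits_\downarrow(E)\le2^{L+1}(K\theta)^{L/8m}\le e^{-L}.$$

*Up phase.* Now $\ell=x_1-x_2$ is not single valued. We lift the bad and faulty cells periodically to the strip $0\le x_1+x_2<L$ in $\mathbb Z^2$, where (T) holds with $G=1$. By Lemma 5, a bad cell $z$ lies on a closed sequence with $k$ marks and $N\le3(k-1)$ steps.

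Each step changes $\ell$ by at most $2$, whereas two different lifts of one cell differ in $\ell$ by at least $2W$. Hence the marked cells among any $W$ consecutive terms remain distinct in $\Lambda$. In particular, the sequences with $N<W$ contribute at most $2K\theta$ to the probability that $z$ is bad.

If $N\ge W$, cut the sequence into at most $2(N+1)/W\le6k/W$ runs of at most $W$ terms. Some run contains at least $W/6$ marks. Its first cell is reached from $z$ by taking predecessors fewer than $L$ times, so it has at most $mL\cdot LW$ possible images among the cells of $\Lambda$. Enlarging $K$ if necessary, there are at most $K^W$ marked runs from a given cell. The long sequences therefore contribute at most

$$mL^2W\,K^W\theta^{W/6}\le m\bigl(e^3K\theta^{1/6}\bigr)^W.$$

For $\theta$ small, independently of $L$ and $W$, each cell is thus bad with probability at most $\eta/4$. This proves (13), and Markov's inequality gives $\Pr_\uparrow(E)\ge\frac12$.

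*Comparison.* These estimates hold at all times, and hence for the fixed points. The ratio of the up density to the down density is therefore at least $e^L/2$ somewhere. It is also at most $1$ somewhere, so its logarithm has oscillation at least $L-\ln2$. Since $\operatorname{osc}(S^\uparrow-S^\downarrow)\le8\eta W\le W$, we obtain (15). Finally, change the $2W$ bonds one at a time. By the triangle inequality, one of these changes satisfies (16). ∎

Suppose that, at fixed $\tau$, the shift $\Delta S$ were a sum over sites of bounded terms, each determined by the couplings within a bounded distance, with bounds independent of the lattice. Changing one bond would then change $\Delta S$ by $O(1)$. The same would hold if the dependence on distant couplings were summable. Equation (16) excludes both possibilities, and (14) shows that for these actions it can be improved by at most the factor $(\ln V)^2$.

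## VI. Conclusions

We have shown that the description of step size errors as a small local shift in the action does not hold uniformly over weak nearest-neighbour actions, even when the step size is arbitrarily small compared with their shortest wavelength. Raising the order of the splitting integrator does not restore it, since every scheme has a ratchet drift. In our examples this drift produces two phases where the model has one, and on thin lattices it makes $\Delta S$ depend almost extensively on a single bond.

The actions are designed for the scheme and the step size, and the number of steps per trajectory is held fixed. We make no claim that these effects occur for the actions used in lattice QCD. We have also not proved that the fixed point of any one action is non-Gibbsian, as Theorem 2 concerns the dependence of $\Delta S$ on $S$. It remains open whether the logarithms in Theorem 2 can be removed.

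## Appendix A: Every Scheme Has a Drift

We prove Lemma 1. The idea is that a rapidly oscillating force acts as noise (compare [17]). Its variance is positive, as in the treatment of noisy forces in [4], and a spatially modulated noise produces a current [18]. Analyticity then carries the conclusion from short wavelengths to long ones.

### 1. The Corrector

We use the corrector construction of periodic homogenization. By induction in (3), $D-p$ and each of its $\alpha$-derivatives are bounded uniformly in $X$, $p$ and $|\alpha|\le1$. If $\phi$ is a trigonometric polynomial in $\kappa X$, or the function $\chi_0(X)=X$, we may therefore write

$$\langle\phi(X+D)\rangle_p=\sum_{r=0}^3\alpha^r\mathcal P_r\phi(X)+O(\alpha^4).$$

The operator $\mathcal P_0$ fixes $\chi_0$ and multiplies $e^{i\omega X}$ by $e^{-\omega^2/2}$. For $r\ge1$, the function $\mathcal P_r\phi$ is a trigonometric polynomial. Define recursively

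$$\phi_r=\sum_{j=1}^r\mathcal P_j\chi_{r-j},\qquad T_r=\text{mean of }\phi_r,\qquad\chi_r=(1-\mathcal P_0)^{-1}(\phi_r-T_r),$$

with $\chi_r$ of zero mean. The left side of (4) is then $\sum_{r=1}^3T_r\alpha^r+O(\alpha^4)$, with the stated continuity and uniformity.

Since $\phi_1$ is obtained from $f$ by a Fourier multiplier, $T_1=0$. Since $f$ is even, $D(-X,-p;-\alpha)=-D(X,p;\alpha)$. Hence $\mathcal P_r$ preserves parity for even $r$ and reverses it for odd $r$. It follows that $\chi_1$ is even and $\phi_2$ is odd, so $T_2=0$. Changing the sign of $f$ changes the sign of $T_3$, so it remains to show that $T_3\ne0$.

### 2. The Cubic Coefficient

The coefficient $T_3$ is cubic in $f$, and only triples of frequencies with sum zero contribute. For $M\ge3$ these are $\pm(\kappa,M\kappa,-(M+1)\kappa)$.

To compute the contribution of a triple, take nonzero $\omega_a$ with $\omega_1+\omega_2+\omega_3=0$, and replace $\alpha f$ formally by $\sum_{a=1}^3\alpha_ae^{i\omega_aX}$. For a nonempty $I\subseteq\{1,2,3\}$, let $D_I$ be the coefficient of $\prod_{a\in I}\alpha_a$ in $D$ at $X=0$. Put $d_I=\langle D_I\rangle_p$, and let $A_I(\omega)$ be the corresponding coefficient in $\langle e^{i\omega D}\rangle_p$. Both $d_I$ and $A_I$ are finite sums of polynomials times Gaussians in the frequencies. In particular,

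$$D_a=\sum_jw_je^{i\omega_at_jp},\qquad A_a(\omega)=i\omega\sum_jw_je^{-(\omega+\omega_at_j)^2/2},\tag{A1}$$

$$D_{23}=\sum_{l<j}w_jb_l(t_j-t_l)\Bigl[i\omega_2e^{i(\omega_2t_j+\omega_3t_l)p}+i\omega_3e^{i(\omega_3t_j+\omega_2t_l)p}\Bigr],\tag{A2}$$

$$A_{23}(\omega)=\bigl\langle e^{i\omega p}\bigl(i\omega D_{23}-\omega^2D_2D_3\bigr)\bigr\rangle_p.\tag{A3}$$

Let $R_a=(1-e^{-\omega_a^2/2})^{-1}$. By the recursion above, the coefficient of $\alpha_1\alpha_2\alpha_3$ in the drift is

$$\Gamma=d_{123}+\sum_{a=1}^3R_a\Bigl\{A_{bc}(\omega_a)d_a+A_a(-\omega_a)\bigl[d_{bc}+A_b(\omega_c)R_cd_c+A_c(\omega_b)R_bd_b\bigr]\Bigr\},\tag{A4}$$

where $b,c$ are the two indices other than $a$. For the plus sign in $f$ we have $T_3=\Gamma(\omega)+\Gamma(-\omega)=2\operatorname{Re}\Gamma(\omega)$ at $\omega=(\kappa,M\kappa,-(M+1)\kappa)$.

### 3. Non-vanishing

Set $\omega=(\kappa,k,-k-\kappa)$ with $k\ge1$. Near $\kappa=0$ the only singular factor in (A4) is $R_1=2\kappa^{-2}+O(1)$. Let $\Gamma_0(k)$ be the constant term in the Laurent series of $\Gamma$ in $\kappa$. We compute its limit as $k\to\infty$.

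The Taylor coefficients in $\kappa$ of all the other factors grow at most polynomially in $k$. We may therefore discard any term containing a factor whose Taylor coefficients decay faster than every power of $k$. There are three kinds of terms to consider.

1. Since $w_j=0$ when $t_j=1$, equation (A1) shows that $A_2(-\omega_2)$, $A_3(-\omega_3)$, $A_2(\omega_3)$ and $A_3(\omega_2)$ have this decay. Each nonzero summand carries a factor $e^{-k^2(1-t_j)^2/2}$ with $t_j\ne1$.

2. Each nonzero summand in (A2) has $t_j\ne t_l$, and on averaging yields a factor $e^{-k^2(t_j-t_l)^2/2}$. We may therefore discard $d_{23}$ and the part of $A_{23}(\kappa)$ containing $D_{23}$.

3. The terms $d_{123}$, $R_2A_{13}(\omega_2)d_2$ and $R_3A_{12}(\omega_3)d_3$ are regular at $\kappa=0$, so only their values there matter. At $\kappa=0$ the first force is the constant $\alpha_1$. It adds deterministic multiples of $\alpha_1$ to the unperturbed positions $t_jp$ and to the displacement $p$. Differentiating in $\alpha_1$ thus multiplies each summand in (A1) and (A2) by a polynomial in $k$, and leaves its Gaussian factor unchanged. These three terms therefore tend to zero as in the first two cases.

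What remains is the part of $R_1A_{23}(\kappa)d_1$ containing $D_2D_3$. Since $d_1=w$ at $\kappa=0$,

$$\Gamma_0(k)=-2w\sum_{j,l}w_jw_l\,e^{-k^2(t_j-t_l)^2/2}+o(1)\ \longrightarrow\ -2w\sum_t\Bigl(\sum_{j:\,t_j=t}w_j\Bigr)^2.$$

The inner sums add up to $w\ne0$, so the limit is real and nonzero.

Fix $k$ with $\operatorname{Re}\Gamma_0(k)\ne0$. For real $\kappa$, the function $\operatorname{Re}\Gamma(\kappa,k,-k-\kappa)$ is a nonzero convergent Laurent series with at most a double pole. It has no zero for small $\kappa>0$, and in particular is nonzero at $\kappa=k/M$ for some integer $M\ge3$.

With this $M$ fixed, (A4) shows that $T_3$ extends to a meromorphic function of $\kappa$ on $\mathbb C$. It is nonzero at $k/M$, so its zeros cannot accumulate at the origin. It therefore has constant sign on some interval $(0,\kappa_1]$, and we choose the sign of $f$ to make $T=T_3$ positive there. ∎

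## Appendix B: Toom Contours

We prove Lemma 5 by exploration and loop erasure, following the method of [15].

Call a step *regular* if it has the form $z\to z^+$ or $z^-\to z$; such a step increases $\ell$ by at least $1$. Call a step $z^+\to z^-$ a *jump*; it decreases $\ell$ by at most $2G$. Call an original step $z_i\to z_{i+1}$ a *link*.

Begin with $z_1,\dots,z_h$, all marked, and apply the following operations for as long as possible.

- If two marked terms are the same cell, delete everything between them and merge them into one marked term.
- Otherwise, if a marked term $z$ is not faulty, replace it by $z,z^+,z^-,z$, with only the two middle terms marked.

Both operations preserve the following properties. The endpoints are $z_1$ and $z_h$, and all marked terms are bad. Exactly one jump or link lies between consecutive marks, and all other steps are regular. Each link occurs at most once.

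Each operation decreases the positive integer $\sum3^j$, summed over the marked terms $(x,j)$, so the process stops. The first three assertions of the lemma then hold.

Suppose that the final sequence has $N_0$ regular steps and $a$ links, and hence $k-1-a$ jumps. The total change in $\ell$ is the same as at the beginning. Each of the $h-1-a$ deleted links decreased $\ell$ by at least $1$. Cancelling the surviving links, we obtain

$$N_0-2G(k-1-a)\le-(h-1-a).$$

As $2G\ge1$, this gives $N_0+h-1\le2G(k-1)$. Hence $N=N_0+k-1\le(2G+1)(k-1)$ and $h\le2Gk$. ∎
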